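# Spurious Causes from Optimal Matching in Interval-Based Event Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far causal discovery from interval-based event sequences can be improved by optimizing its minimum description length (MDL) score exactly. The score of Cornanguer, Cüppers, and Vreeken (2026) attributes each occurrence to one cause, and its minimizer was claimed to be the true graph in the limit. We show that, over the full model class, the opposite can happen. We assume exponential delays, positive background rates, and independent durations with finite mean and positive density. In the limit, every event that the minimizer explains by triggering at a non-vanishing rate receives *all* of its non-descendants as parents. For every directed acyclic graph, we construct a model with short delays on which the minimizer connects every pair of events, except possibly pairs of sources. Without any triggering, it can need $2^{n-1}$ processes for an event generated by $n$. No sublinear structure penalty prevents either failure. In contrast, summing over attributions recovers the true distribution when its parameters are finite decimals.

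## 1 Introduction

Score-based causal discovery rests on a division of labor. The score defines the best model, and an algorithm searches for it. If the score is consistent, then more data and better search will eventually reveal the causal structure.

For event sequences, recent scores also decide which occurrence caused which. CASCADE (Cüppers et al. 2024) matches individual causes to individual effects and encodes the delays between them. NIAGARA (Cornanguer, Cüppers, and Vreeken 2026) extends this to events with duration, so that a trigger may depend on which other events are ongoing. Its search and matching are heuristic. Its authors argue that exhaustive search with optimal matching would return the true graph in the limit (their Section 5.1 and Appendix A.2).

Consider, however, a ward in which admissions trigger treatments. Two patients arrive at times 0 and 1, and two treatments start at times 2 and 3. The delays are either $(2,2)$ or $(3,1)$, and an exponential delay model finds both equally likely. Now suppose that an unrelated printer is running during the second admission only. A model with separate delay rates for "printer on" and "printer off" prefers $(3,1)$. This advantage does not average out. Each time the situation recurs, the matching can again give the earlier treatment to the admission during which the printer ran. The printer thus saves a number of bits that grows linearly with time.

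We show that this effect governs the global optimum. The difficulty is that an optimal model may have many processes, and its matching may avoid such ties by spreading occurrences among them. We construct a recurring pattern in the data that forces a tie, whatever the processes and their parameters are.

Under the assumptions of Section 2, we make four contributions.

(a) We prove that, in the limit, an event explained by triggering at a non-vanishing rate acquires every parent that acyclicity permits.

(b) For every graph, we give a model with short delays on which all adjacencies are selected, except possibly those between sources.

(c) We give a model without triggering on which exponentially many processes are selected.

(d) We show that summing over attributions recovers the true distribution if its parameters are finite decimals.

## 2 Preliminaries

We first recall the model and score of Cornanguer, Cüppers, and Vreeken (2026). Logarithms are natural.

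### 2.1 Causal Model

Let $\Sigma=\{e_1,\dots,e_n\}$ be a fixed set of events, observed on $[0,T]$ for integer $T$. Each occurrence has a start and an end, and we refer to it by its start. The *state* $\sigma(t)\in\{0,1\}^n$ is right-continuous and records which events are ongoing.

A *mechanism* is a pair $(\tau,F)$, where $\tau$ is an optional triggering event and $F$ is a conjunction of literals $on(e_j)$ and $\neg on(e_j)$ over distinct events. It defines one of two kinds of process.

- If $\tau=\varnothing$, it is a *Poisson process* with rate $c>0$ while $F$ holds. The mechanism $(\varnothing,\varnothing)$ gives the *background*.
- Otherwise it is a *triggered process*. We call each start of $\tau$ at which $F$ holds a *slot* of this process. Each slot independently produces one occurrence with probability $\alpha\in(0,1]$, after an exponential delay of rate $\lambda>0$.

A *local model* $\Gamma_i$ is a set of processes for $e_i$. It includes the background, and its mechanisms are distinct and do not mention $e_i$. It therefore has at most $R=(n+1)3^n$ processes. The events it mentions are the *parents* of $e_i$. A *model* consists of one local model per event, such that the parent relation is a directed acyclic graph (DAG). A *source* is an event without parents.

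**Assumptions.** The data come from such a model, started with nothing ongoing or pending. Durations are independent of each other and of all other randomness. The duration distribution of each event has finite mean and a density that is positive on $(0,\infty)$. This covers the log-normal durations used to evaluate NIAGARA.

### 2.2 MDL Score

An *attribution* assigns each occurrence either to a Poisson process that is active at its start, or to an earlier slot. Each slot is used at most once.

Suppose a Poisson process $\beta$ receives $m\ge1$ occurrences. Its *span* runs from the first to the last of them, and $X$ denotes its active time within the span. Suppose a triggered process $\gamma$ uses $k$ of its $N$ slots, with total delay $D$. Their log-likelihoods are

$$\ell_\beta=(m-1)\log c-cX,\qquad \ell_\gamma=k\log(\alpha\lambda)-\lambda D+(N-k)\log(1-\alpha).$$

An unused Poisson process contributes 0, and $0\log0=0$. With $\ell_i$ the sum over $\Gamma_i$, the score is

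$$L(K)+L(\Theta)-\sum_i\ell_i. \tag{1}$$

Here $L(K)$ encodes the mechanisms. A trigger costs $\log_2n$ bits, and a formula with $w$ literals costs $\log_2\binom nw+w$ bits. The term $L(\Theta)$ encodes each parameter as a finite decimal, together with its precision, using the integer code of Rissanen (1983). This code satisfies Kraft's inequality. Each parameter costs at least one bit, and one with $O(\log T)$ digits costs $O(\log T)$.

A *minimizer* is a model and attribution that jointly minimize (1).

## 3 Theory

We first quantify what an irrelevant condition can gain, and then state the lower bounds. The proofs of the theorems are in Appendix A.

### 3.1 Splitting a Trigger

Let $\gamma$ be a triggered process of $e_i$ with mechanism $(\tau,F)$, and let $z\ne e_i$ be an event that is not a parent of $e_i$. To *split $\gamma$ on $z$* is to replace it by processes with mechanisms $(\tau,F\wedge on(z))$ and $(\tau,F\wedge\neg on(z))$.

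**Definition 1 (Exchangeable Pair).** *Two used slots of $\gamma$ form an exchangeable pair if $z$ is ongoing at exactly one of them, and both slots precede both of their occurrences. The gap of the pair is the distance between these occurrences.*

**Lemma 1 (Gain from Splitting).** *Suppose $\gamma$ uses $k$ slots with total delay $D$, and has disjoint exchangeable pairs of total gap $\Delta>0$. Splitting $\gamma$ on $z$, rematching within these pairs, and refitting increases $\ell_i$ by at least $k\Delta^2/(2D^2)$.*

*Proof.* Let $k_1,D_1$ be the number and total delay of the used slots at which $z$ is ongoing, and let $k_0,D_0$ be those of the others. Rematching within a pair preserves $k_0$, $k_1$ and $D$. We can give the slot with $z$ ongoing the earlier occurrence in every pair, or the later one in every pair. The two resulting values of $D_1$ differ by $\Delta$, so one satisfies $|k_1/k-D_1/D|\ge\Delta/(2D)$.

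Give both new processes the probability $k/N$, which cannot decrease the terms involving $\alpha$. Give them the rates $k_1/D_1$ and $k_0/D_0$. The gain is at least

$$k_1\log\frac{k_1}{D_1}+k_0\log\frac{k_0}{D_0}-k\log\frac kD
=k\,\mathrm{KL}\!\left(\frac{k_1}k\,\Big\|\,\frac{D_1}D\right)\ge\frac{k\Delta^2}{2D^2},$$

by Pinsker's inequality for Bernoulli distributions. □

**Example.** Let admissions arrive at rate $a$, and let each trigger a treatment with delay rate $\mu$. For this calculation only, treatments have no background. The number of pending treatments is an $M/M/\infty$ queue with load $\rho=a/\mu$.

The sequence "nothing pending, two admissions, two treatments" occurs with frequency
$$e^{-\rho}\cdot\frac{\rho}{1+\rho}\cdot\frac2{2+\rho}\cdot\frac1{1+\rho}$$
per admission, and its mean gap is $1/(\mu(1+\rho))$. Suppose an independent printer has different states at the two admissions in a fraction $q$ of these sequences. Under the true attribution,
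$$\frac\Delta D\to\frac{2q\rho e^{-\rho}}{(1+\rho)^3(2+\rho)}.$$
For $\rho=1/3$ and $q$ close to $1/2$, the printer saves at least one bit per 750 treatments over the true model with the true attribution.

### 3.2 Spurious Edges

The example compares two particular models. Our main result concerns the global minimizer, and holds for all true parameter values.

**Theorem 1 (All Permitted Parents Are Selected).** *Under the assumptions of Section 2, the following holds almost surely for every $\eta>0$ and all sufficiently large $T$. If a minimizer attributes at least $\eta T$ occurrences of $e_i$ to triggered processes, then its parents of $e_i$ include*

*(i) every other event that is not a descendant of $e_i$ in the selected graph, and*

*(ii) every other event that is a source in the true graph.*

Suppose that some other event is neither a true parent nor a true descendant of $e_i$. Then the minimizer eventually has to give up either the true graph or a non-vanishing rate of triggering for $e_i$. When delays are short, triggering compresses too well to be given up.

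Fix a DAG $\mathcal G$ and the duration distributions. Fix decimal background rates $c_i>0$, and a decimal $\alpha_{ji}\in(0,1)$ for each edge $e_j\to e_i$. For an integer $\mu\ge1$, let $\mathcal M(\mathcal G,\mu)$ be the model in which each edge is an unconditioned triggered process with parameters $(\alpha_{ji},\mu)$.

**Theorem 2 (Lower Bound on Spurious Edges).** *For every such choice there is a $\mu_0$ with the following property. If $\mu\ge\mu_0$ and the data come from $\mathcal M(\mathcal G,\mu)$, then almost surely, for all sufficiently large $T$, every minimizer*

*(i) makes every source of $\mathcal G$ a parent of every non-source of $\mathcal G$, and*

*(ii) makes every two non-sources of $\mathcal G$ adjacent.*

If $\mathcal G$ has one source, the selected DAG is complete, so every possible false adjacency occurs. A path with $n-1$ edges yields $\binom n2$ edges. If $\mathcal G$ consists of one edge and $n-2$ isolated events, all isolated events become causes of its effect, although each is independent of everything else. The noise may be arbitrarily low, since the $\alpha_{ji}$ may be close to 1 and the background rates of non-sources close to 0.

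### 3.3 Spurious Mechanisms

Conditioned Poisson processes fail for a different reason. The rates of overlapping processes add up, but an attribution credits each occurrence with only one of them. The minimizer therefore has to list the sums individually.

**Theorem 3 (Lower Bound on Model Size).** *Under the assumptions of Section 2, let $e_1,\dots,e_{n-1}$ be sources. Let $e_n$ have background rate 1 and, for each $j<n$, a Poisson process with mechanism $(\varnothing,on(e_j))$ and rate $2^j$. Almost surely, for all sufficiently large $T$, every minimizer has at least $2^{n-1}$ Poisson processes for $e_n$.*

### 3.4 Scope

All comparisons in the proofs have margins linear in $T$. Theorems 1–3 therefore remain true if $L(K)$ is replaced by any penalty that is $o(T)$ for each set of mechanisms, such as that of BIC.

The theorems concern the exact minimizer over the full model class. The published implementation searches a short list of candidates (Table 1 of the NIAGARA paper). None of them has two mechanisms with the same trigger, so our results do not conflict with the reported experiments. They show that this restriction cannot simply be lifted. Theorem 2 already applies to three events, where no event can have more than two parents. We do not analyze the setting in which an oracle supplies the attribution.

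## 4 MDL-based Model Selection without Attribution

The consistency argument for (1) treats its data term as the likelihood in BIC. That term, however, scores the data together with a chosen attribution. The likelihood of the data alone is

$$p_{\mathcal M}=\prod_i\ \sum_{\text{attributions}}\ \prod_{\beta}c^{m}e^{-c|I_\beta|}\ \prod_\gamma\Big[(\alpha\lambda)^ke^{-\lambda D}\prod_{s\text{ unused}}\big(1-\alpha+\alpha e^{-\lambda(T-s)}\big)\Big]. \tag{2}$$

Here $\beta$ and $\gamma$ range over the Poisson and triggered processes of $e_i$, and $I_\beta\subseteq[0,T]$ is the active set of $\beta$. We omit a factor for the durations, which is common to all models. The *summed score* is $L(K)+L(\Theta)-\log p_{\mathcal M}$.

**Theorem 4 (Consistency of the Summed Score).** *Under the assumptions of Section 2, let the true parameters be finite decimals. Almost surely, for all sufficiently large $T$, every minimizer of the summed score is a shortest description of the true distribution. In particular:*

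*(i) For $\mathcal M(\mathcal G,\mu)$, its triggering edges are exactly the edges of $\mathcal G$. If all $c_i$ equal a decimal with shortest code word, it is the true model.*

*(ii) For the model of Theorem 3, it has $O(n^2)$ processes, provided that the source rates are a fixed decimal.*

Our examples thus contain enough information to recover their structure. Indeed, with the same data, model class and model code, the summed score can return a path while (1) returns a complete DAG.

## 5 Related Work

MDL has been used to discover Granger-causal graphs of Hawkes processes (Jalaldoust, Hlaváčková-Schindler, and Plant 2022). Closest to our work are CASCADE (Cüppers et al. 2024) and NIAGARA (Cornanguer, Cüppers, and Vreeken 2026), which both score explicit attributions and both state consistency results. Theorem 2 refutes the latter result for optimized attributions. Our argument needs conditioned triggering, which CASCADE does not have.

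It is well known that maximizing over latent assignments can make parameter estimates inconsistent. This happens for mixtures (Bryant and Williamson 1978) and for regression with shuffled labels (Abid, Poon, and Zou 2017). Theorem 3 is a structural relative of these results. Theorems 1 and 2 show a further effect, in which independent variables become useful and all of them are selected.

Our intuition comes from bits-back coding (Wallace 1990; Hinton and van Camp 1993), where the freedom to choose a latent explanation carries additional information. In our setting, an independent event lets the score recover part of the cost of stating a matching. That the total length of a left-to-right matching depends only on its endpoints is a standard fact, used for example by Holroyd (2011). Anandkumar et al. (2010) study the ambiguity of matching arrivals to departures in queues.

Finally, Theorem 4 follows the classical consistency argument for two-part codes over countable classes (Barron and Cover 1991; Grünwald 2007), and Lemma 3 is a version of Barron's no-hypercompression inequality (see Grünwald 2007). We verify their conditions for this model.

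## 6 Conclusion

We showed that exact optimization cannot make the attribution-based MDL score for interval-based events consistent over its full model class. With short exponential delays, the minimizer can contain every possible false adjacency. Without triggering, it can be exponentially larger than the true model. Sublinear penalties do not help, whereas summing over attributions recovers true distributions with decimal parameters.

Our theorems are asymptotic, and their proofs give no practical bound on the observation time at which the failures begin. It also remains open whether Theorem 1 extends to non-exponential delays, for which rematching does not produce exact ties.

## A Appendix

### A.1 Regularity of the Data

We construct the data as follows. First generate *candidate* occurrences, with their durations, as if every condition always held. Then scan them in time order. Keep a Poisson candidate if its condition holds. Keep a triggered candidate if its parent was kept and its condition held at the parent's start.

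A Poisson candidate and all its descendants form a *cluster*. By acyclicity, clusters have bounded size, and their lifetimes (until the last end) have finite mean. They are therefore the customers of an $M/G/\infty$ queue. The times at which this queue empties divide the data into i.i.d. *cycles* of finite mean length.

We use the renewal-reward theorem (Asmussen 2003): a nonnegative quantity that is additive over cycles has an almost sure long-run rate, equal to its mean per cycle divided by the mean cycle length. By Fatou's lemma, this rate is at most $C$ whenever the expected total up to $T$ is at most $CT$.

For a start $t$, let $g(t)$ be the time since the previous start or end of any candidate, or since time 0 if there is none. Put $h(t)=\max\{0,\log(1/g(t))\}$. When discussing the processes of $e_i$, we use "state" for the state of the other events.

**Definition 2 (Probe).** *Fix an event $e_i$, a state $y$, and $\delta>0$. A probe is a time interval of length $\delta$ with the following properties.*

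*(P1) For every $j\neq i$ and every state $x$ with $x_j=1$, its first third contains a start of $e_j$ at which the state is $x$.*

*(P2) Its first two thirds contain no start of $e_i$.*

*(P3) Throughout its last third the state is $y$. The number of starts of $e_i$ there exceeds $R$ times the number of starts of other events in the whole interval.*

**Lemma 2 (Regularity).** *Almost surely, the following hold, with error terms uniform over intervals $J\subseteq[0,T]$.*

*(a) The number of starts of each event in each state within $J$, and the time spent in each state within $J$, are each of the form $\mathrm{const}\cdot|J|+o(T)$.*

*(b) For large $T$, we have $\sum_{t\le T}h(t)^2\le CT$, and $g(t)\ge T^{-3}$ for all starts $t\le T$.*

*(c) For all $i$, $y$ and rational $\delta>0$, there is a $p>0$ such that $J$ contains at least $p|J|-o(T)$ disjoint probes.*

*Proof.* (a) Apply the renewal-reward theorem. Uniformity follows because $f(t)=bt+o(t)$ implies $\sup_{t\le T}|f(t)-bt|=o(T)$ for locally bounded $f$.

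(b) Fix a candidate start $t$ and $u\le1$. By the Mecke formula (Last and Penrose 2018), the other clusters are distributed as the original cluster process, independently of the cluster of $t$. They place a start or end in $(t-u,t)$ with probability at most $Cu$.

A Poisson candidate has no earlier point in its own cluster. For a triggered candidate, any such point belongs to another candidate that does not descend from it. The time of that point is independent of the exponential delay of $t$, whose density is at most the largest true delay rate $\lambda_{\max}$. Hence

$$\mathbb E\,\#\{t\le T:g(t)<u\}\le\begin{cases}CuT&\text{over Poisson candidates,}\\ C(1+\lambda_{\max})uT&\text{over triggered candidates,}\end{cases}\tag{3}$$

where $C$ depends only on the Poisson rates and the bound on the cluster size. Now
$$\sum_t h(t)^2=\int_0^\infty2w\,\#\{t:g(t)<e^{-w}\}\,dw$$
has expectation $O(T)$ and is additive over cycles. This gives the first claim. The second follows from (3) and the Borel–Cantelli lemma.

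(c) Choose a finite schedule of occurrences that satisfies (P1)–(P3), and still does so when its times are slightly perturbed. With positive probability, all of the following happen in a cycle.

- Its first candidate is a background occurrence of $e_i$ lasting longer than $\delta$.
- In the next $\delta$ time units, the backgrounds produce such a perturbed schedule, and no other Poisson candidates arise.
- All delays initiated by these occurrences exceed $\delta$.

Here we use that background rates and duration densities are positive. Such a cycle contains a probe. Counting these cycles as in (a) proves the claim. □

In any attribution, the delay encoded for an occurrence $t$ is at least $g(t)$. For a slot this is immediate. For a Poisson process, the delay is the active time since its previous occurrence, and the process is active throughout $(t-g(t),t)$. Since $\lambda e^{-\lambda d}\le1/d$, the log-likelihood of a process is at most the sum of $h$ over its occurrences. Lemma 2(b) and the Cauchy–Schwarz inequality now give, for large $T$,

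$$\text{processes that together receive at most }\eta T\text{ occurrences contribute at most }C\sqrt\eta\,T.\tag{4}$$

In particular, any set of processes contributes at most $O(T)$. Minimizers exist, because the log-likelihood is bounded above and only finitely many models have a code length below a given bound. Lemma 2(b) also gives

$$\#\{t\le T:g(t)\le u\}\le CT/\log^2(1/u)\qquad(0<u<1).\tag{5}$$

**Lemma 3 (No Hypercompression).** *Suppose $e_i$ has no triggered process in the true model, and has total rate $r(x)$ in state $x$. Let*
$$\ell_i^*=\sum_{t\text{ start of }e_i}\log r(\sigma(t))-\int_0^Tr(\sigma(u))\,du.$$
*Almost surely, $\ell_i\le\ell_i^*+O(\log T)$, uniformly over all local models and attributions.*

*Proof.* Extend local models by restricting each Poisson process to a time window, and by allowing parameters to be zero. For a fixed extended model, let $p$ be the factor of $e_i$ in (2), with the active sets restricted to the windows. This is the density of the starts of $e_i$ when the other events are treated as fixed inputs.

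We can therefore write $p=\prod_t\psi(t)\exp(-\int_0^T\psi)$, where the hazard $\psi(t)$ depends only on the data before $t$. The true intensity of $e_i$ is $r(\sigma(t-))>0$. Thus $p\,e^{-\ell_i^*}$ is the value at $T$ of a likelihood-ratio process. Such a process is a nonnegative local martingale starting at 1 (Brémaud 1981), so its mean is at most 1.

Consider the $T^{O(1)}$ extended models whose parameters and window endpoints are multiples of $T^{-5}$ in $[0,T^3]$. By Markov's inequality, a union bound and the Borel–Cantelli lemma, almost surely all of them satisfy $\log p\le\ell_i^*+O(\log T)$.

Now take any local model and attribution, and refit the parameters to maximize $\ell_i$. Use $c=0$ or $\alpha=0$ for unused processes, and $c=1$ for Poisson processes with one occurrence. All encoded delays lie in $[T^{-3},T]$. So for large $T$, the rates of used processes lie in $[T^{-1},T^3]$, and their probabilities are at least $T^{-2}$.

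Round the parameters down to the grid. As windows, take the spans rounded outward. The term of our attribution in $p$ then has logarithm at least $\ell_i-O(\log T)$, for the following reasons.

- Rounding loses $O(T^{-3})$ per occurrence.
- The first occurrence of each Poisson process adds a factor of at least $1/T$.
- Enlarging a window loses at most $2T^{-2}$.
- Each unused slot contributes a factor of at least $1-\alpha$.

The claim follows, since $p$ is at least this term. □

### A.2 Optimal Attributions Contain Ties

**Proposition 1 (Splitting Always Helps).** *Almost surely, for every $\eta>0$ there is an $\varepsilon>0$ such that the following holds for all large $T$. Let $\Gamma_i$ be a local model, with an attribution that maximizes $\ell_i$ for its parameters. Suppose that $\ell_i\ge-2T$, and that at least $\eta T$ occurrences are attributed to triggered processes. Let $z\ne e_i$ be any non-parent. Then splitting one process on $z$ and rematching increases $\ell_i$ by at least $\varepsilon T$. The new parameters have $O(\log T)$ digits.*

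*Proof.* All implied constants depend only on the true model and $\eta$. We disregard triggered processes that have no slots.

*Step 1: choosing an interval.* By (5), there is a rational $\delta>0$ such that at least $\eta T/2$ triggered occurrences have a delay greater than $\delta$. The endpoints of the spans cut $[0,T]$ into at most $2R+1$ open intervals. One of them, $J$, contains $\Omega(T)$ of these occurrences, and so $|J|=\Omega(T)$ by Lemma 2(a).

Fix one such occurrence $t_0\in J$. Let $\gamma_0$ be its process and $y$ the state at $t_0$. By Lemma 2(c), $J$ contains $\Omega(T)$ disjoint probes for $(e_i,y,\delta)$. Call a slot in the first third of a probe *early*. By (P1), every triggered process has an early slot in every probe.

*Step 2: in each of these probes, some triggered process uses all its early slots.* Suppose instead that each has an unused early slot.

No occurrence in the last third can then be matched to a slot before the probe. Moving it to an unused early slot of the same process would shorten its delay and increase $\ell_i$. By (P3), the occurrences in the last third outnumber the slots inside the probe. So one of them, $t$, belongs to a Poisson process $\beta$.

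As $t\in J$ and $J$ contains no endpoint of a span, all of $J$ lies in the interior of the span of $\beta$. The states at $t_0$ and $t$ agree, so $\beta$ is active at $t_0$. Assign $t_0$ to $\beta$, release its slot, and assign $t$ to an unused early slot of $\gamma_0$.

The count and span of $\beta$ do not change, and neither does the count of $\gamma_0$. A delay greater than $\delta$ has been replaced by one of at most $\delta$. This increases $\ell_i$, a contradiction.

*Step 3: finding exchangeable pairs.* By the pigeonhole principle, one process $\gamma$, with mechanism $(\tau,F)$, uses all its early slots in $\Omega(T)$ probes. Since $\gamma$ has a slot, some state satisfies $F\wedge on(\tau)$. Since $z$ is not a parent, that state still does so after flipping $z$.

By (P1), each of these probes therefore contains two used early slots of $\gamma$ with different states of $z$. By (P2), their occurrences come at least $\delta/3$ after both slots. We obtain $\Omega(T)$ disjoint exchangeable pairs.

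If a pair has gap at most $u$, its later occurrence has $g\le u$. By (5), for a small enough constant $u$, this applies to at most half of the pairs. Hence $\Delta=\Omega(T)$.

*Step 4: bounding the total delay.* The process $\gamma$ uses $k=\Theta(T)$ slots. By (4), the other processes contribute at most $O(T)$, so
$$-2T\le\ell_i\le k\log(k/D)+O(T).$$
Thus $D=O(T)$, and Lemma 1 gives a gain of $k\Delta^2/(2D^2)=\Omega(T)$.

*Step 5: rounding.* Under either rematching, each pair contributes at least $\delta/3$ to both $D_0$ and $D_1$. So $k_0,k_1,D_0,D_1$ and $N$ are all $\Theta(T)$, and the new parameters are bounded away from zero and infinity. Rounding them down to $\lceil2\log_{10}T\rceil$ decimal places loses $o(1)$. □

### A.3 Lower Bounds

*Proof of Theorem 1.* In a minimizer, each attribution maximizes $\ell_i$ for its parameters. Replacing $\Gamma_i$ by a background of rate 1 preserves acyclicity, gives $\ell_i\ge-T$, and adds $o(T)$ to the model cost. So the minimizer has $\ell_i\ge-2T$ for large $T$, and Proposition 1 applies.

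(i) Suppose $z\neq e_i$ is neither a parent nor a descendant of $e_i$. Splitting on $z$ preserves acyclicity and lowers the score by at least $\varepsilon T-o(T)$, a contradiction.

(ii) Suppose a true source $z\ne e_i$ is not a parent of $e_i$. Replace the local model of $z$ by its true background, with the rate rounded to $O(\log T)$ digits. This achieves $\ell_z\ge\ell_z^*-O(1)$, so by Lemma 3 the score rises by at most $o(T)$. Now $z$ has no parents, and splitting on $z$ gives the same contradiction. □

*Proof of Theorem 2.* In this proof, constants $C$ do not depend on $\mu$, and inequalities hold almost surely for large $T$. Event $e_i$ has total rate $b_i=c_i+a_i$, where $a_i=\sum_j\alpha_{ji}b_j$ is its triggered rate and the sum is over its parents. These rates do not depend on $\mu$, and $a_i>0$ for every non-source.

*The true model.* Under the true attribution, the process of edge $e_j\to e_i$ has $k=\alpha_{ji}b_jT+o(T)$ and $\mu D=k+o(T)$. Apart from $k\log\mu$, every term of the log-likelihood is at most $CT$ in absolute value. The true model costs $o(T)$ to encode, so every minimizer satisfies

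$$\sum_i\ell_i\ge\Big(\sum_ia_i\log\mu-C\Big)T.\tag{6}$$

*An arbitrary local model.* By (3), the long-run rate of $\sum h(t)$ over the starts of $e_i$ is at most
$$C+\int_0^\infty\min\{a_i,C\mu e^{-w}\}\,dw.$$
Splitting the integral at $w=\log\mu$, we find that every local model and attribution satisfy

$$\ell_i\le(a_i\log\mu+C)T.\tag{7}$$

*A local model with little triggering.* We first show that every state $x\in\{0,1\}^n$ holds for a long-run fraction of time of at least $1/C$. A cluster's lifetime is at most the sum of its durations and delays, so its mean is at most $C$. For $t\ge1$, the probability that no cluster is alive at $t-1$ is thus at least $e^{-C}$.

Independently, the following happens in $(t-1,t]$ with a positive probability that does not depend on $\mu$. Each event with $x_j=1$ has exactly one background start, the others have none, and these occurrences last longer than 1 and trigger nothing. Then $\sigma(t)=x$. Averaging over $t$ gives the claim, by bounded convergence.

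Now suppose that fewer than $\eta T$ occurrences of $e_i$ are attributed to triggered processes. These processes, together with the Poisson processes that have fewer than $\eta T$ occurrences, receive at most $(R+1)\eta T$ occurrences. By (4), we can choose $\eta=\eta(\mu)$ so that they contribute at most $T$.

Any other Poisson process has $m\ge\eta T$ occurrences. By Lemma 2(a), its span $J$ satisfies $m\le b_i|J|+o(T)$ and $X\ge|J|/C-o(T)$. Hence $m/X\le C$, and $\ell_\beta\le(m-1)\log((m-1)/X)\le Cm$. Altogether,

$$\ell_i\le CT.\tag{8}$$

*Conclusion.* If (8) holds for a non-source $e_i$, then (6) and (7) imply $a_i\log\mu\le C$. This fails for $\mu\ge\mu_0$. Every non-source therefore has at least $\eta T$ occurrences attributed to triggered processes.

Claim (i) now follows from Theorem 1(ii). Of any two events in a DAG, at least one is not a descendant of the other, so claim (ii) follows from Theorem 1(i). □

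*Proof of Theorem 3.* The rate of $e_n$ in state $x$ is $r(x)=1+\sum_j2^jx_j$, and these $2^{n-1}$ values are distinct. Let $\pi_x>0$ be the long-run fraction of time in state $x$. Then $\ell_n^*=vT+o(T)$, where
$$v=\sum_x\pi_x\big(r(x)\log r(x)-r(x)\big)\ge-1.$$

Consider the model that gives each source its rounded true rate, and gives $e_n$ an unused background and one process of rate $r(x)$ for each state $x$. It achieves $\ell_j\ge\ell_j^*-O(1)$ for all $j$. By Lemma 3 for the sources, every minimizer therefore satisfies

$$\ell_n\ge vT-o(T).\tag{9}$$

We claim that a minimizer attributes only $o(T)$ occurrences of $e_n$ to triggered processes. To see this, add an auxiliary independent source $z$ to the data. Proposition 1 and Lemma 3 hold for the enlarged data, on which the minimizer's $\Gamma_n$ is still a local model with an optimal attribution. If it had $\eta T$ triggered occurrences for arbitrarily large $T$, splitting on $z$ would give $\ell_n\ge(v+\varepsilon)T-o(T)$. This contradicts Lemma 3.

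Suppose now that, for arbitrarily large $T$, some minimizer has fewer than $2^{n-1}$ Poisson processes for $e_n$. Pass to a subsequence on which the mechanisms are fixed, and on which the count and span endpoints of each Poisson process converge after division by $T$. By (4), the processes with $o(T)$ occurrences contribute at most $o(T)$.

Refit the rate of each remaining process $\beta$, which cannot decrease $\ell_n$. By Lemma 2(a), this rate converges to some $c_\beta\in(0,\infty)$. For $s\in[0,1]$, let $c(x,s)$ be the largest $c_\beta$ among the remaining processes that are active in state $x$ and whose limiting span contains $s$. Such a process exists for almost every $s$, because the remaining processes receive all but $o(T)$ occurrences.

Bound each occurrence's term by the logarithm of the largest available rate, and drop the exposure terms of all other active processes. Lemma 2(a) gives

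$$\limsup\frac{\ell_n}T\le\int_0^1\sum_x\pi_x\big(r(x)\log c(x,s)-c(x,s)\big)\,ds.$$

The function $c\mapsto r\log c-c$ has its unique maximum at $c=r$. There are fewer than $2^{n-1}$ values $c_\beta$, so some $r(x)$ is not among them. The right side is thus strictly less than $v$, contradicting (9). □

### A.4 Consistency of the Summed Score

All models below share the true duration distributions. The *law* of a model is the distribution of its data on $[0,\infty)$.

**Lemma 4.** *The laws of two models are either equal or mutually singular.*

*Proof.* Generating clusters on the whole real line gives a stationary version of each model. By regeneration, time averages of bounded functions of a sliding finite window converge almost surely to their stationary expectations (Asmussen 2003). Two models that are not mutually singular therefore have the same stationary distribution of observations.

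Let $E_w$ be the observable event that nothing is ongoing during $[-w,0]$. Suppose nothing is ongoing at $-w$, and let $\Lambda$ be the sum of the delay rates of the occurrences then pending. The conditional probability of $E_w$ is $e^{-w(r_0+\Lambda)}$, where $r_0$ is the total Poisson rate in the all-zero state.

With positive probability, nothing is ongoing and $\Lambda=0$. If $\Lambda\neq0$, it is at least the smallest delay rate. So given $E_w$, the probability that anything is pending at time 0 tends to zero as $w\to\infty$. The conditional distribution of the future thus converges in total variation to the law of the model. The stationary distribution therefore determines the law. □

*Proof of Theorem 4.* Write $L(\mathcal M)=L(K)+L(\Theta)$, and let $\mathcal M^*$ be the true model. There are countably many models, and $\sum_{\mathcal M}e^{-L(\mathcal M)}<\infty$.

Mix the laws that differ from the true one, with weights $e^{-L(\mathcal M)}$. By Lemma 4, this finite measure is singular with respect to the true law. By the martingale convergence theorem for densities, its likelihood ratio on $[0,T]$ tends to zero almost surely:

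$$\sum_{\mathcal M\text{ with a different law}}e^{-L(\mathcal M)}\frac{p_{\mathcal M}}{p_{\mathcal M^*}}\longrightarrow0.$$

Eventually every term is below $e^{-L(\mathcal M^*)}$, so every minimizer has the true law. Models with the true law almost surely have equal likelihoods. A minimizer is therefore a shortest one among them.

(ii) The true model takes $O(n^2)$ bits to describe, and each process costs at least one bit.

(i) For $j\ne i$ and a state $x$ with $x_j=1$, define
$$q_{ij}(x,u)=\prod_\gamma\big(1-\alpha_\gamma+\alpha_\gamma e^{-\lambda_\gamma u}\big),$$
where $\gamma$ ranges over the processes of $e_i$ that are triggered by $e_j$ and active in $x$. Let $r_i(x)$ be the total Poisson rate of $e_i$ in state $x$. Before the first start of $e_i$, its hazard given the observed past is
$$r_i(\sigma(t-))-\sum_{j\neq i}\ \sum_{s<t\text{ start of }e_j}\partial_u\log q_{ij}(\sigma(s),t-s).$$

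All finite histories have positive density, and this expression is continuous in their times for a fixed order of starts and ends. The law therefore determines it. The empty history gives $r_i(0)$. Next, start the events that are ongoing in $x$ one at a time, with $e_j$ last, and then end them all. Together with $q_{ij}(x,0)=1$, these histories determine $q_{ij}(x,\cdot)$ by induction on the number of ones in $x$.

For $\mathcal M(\mathcal G,\mu)$, we have $q_{ij}\equiv1$ on non-edges. This excludes any triggered process on a non-edge that can have a slot. A shortest description has no processes that can never have a slot.

On edges, $q_{ij}(x,u)=1-\alpha_{ji}+\alpha_{ji}e^{-\mu u}$. Its limit as $u\to\infty$ is positive, so every factor has $\alpha_\gamma<1$. Two or more such factors would give at least three distinct exponents with positive coefficients. Hence there is exactly one factor, and it has parameters $(\alpha_{ji},\mu)$. The triggering edges are thus exactly those of $\mathcal G$.

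Every description of the true law must therefore contain a process with these parameters for each edge, and a background for each event. The true model contains nothing else and uses no literals, while literals and further processes have positive cost. If the $c_i$ have shortest code words, every shortest description thus has exactly the true mechanisms. Its background rates are $r_i(0)=c_i$, so it is the true model. □
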